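\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{bound}{Bound}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}

\newcommand{\p}{{\rm P}}
\newcommand{\e}{{\rm E}}
\newcommand{\id}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}

\title{The BSSC information inequality with quantum auxiliaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the inequality of Jog and Nair for the binary skew-symmetric broadcast channel remains true when its two auxiliaries are finite-dimensional quantum systems in any joint state. Hence the single-letter entanglement-assisted Marton region of this channel is just time division, and is strictly smaller than the unassisted capacity region. We also prove the quantum inequality for every pair of Z-channels. For general binary input channels we prove it when one auxiliary is classical or when the two are uncorrelated.
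\end{abstract}

\section{Introduction}

In a broadcast channel \cite{cov72} one input $X$ has to carry separate messages to two receivers, who observe $Y_1$ and $Y_2$. We consider classical channels with finite alphabets, and write $q_k(y|x)$ for the channel from $X$ to $Y_k$. The standard inner bound is Marton's. It was recently shown not to be tight in general \cite{hll26}.

\begin{bound}
\label{bd:marton}
\cite{mar79} For random variables $(U,V,W)\to X\to(Y_1,Y_2)$, a rate pair is achievable if
\begin{align*}
R_1 &\leq I(U,W;Y_1), \qquad R_2 \leq I(V,W;Y_2),\\
R_1+R_2 &\leq \min_k I(W;Y_k)+I(U;Y_1|W)+I(V;Y_2|W)-I(U;V|W).
\end{align*}
\end{bound}

If the sender shares entanglement with the receivers, the auxiliaries $U,V$ may be quantum systems. We always take them to be finite-dimensional. A state of $(U,V,X)$ is then a list of positive semidefinite matrices $\rho_x$ on $\mathcal H_U\otimes\mathcal H_V$ with $\tr\rho_x=\p(X=x)$. The outputs are generated from $X$ alone, and mutual information is defined through von Neumann entropy.

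\begin{bound}
\label{bd:dhl}
\cite{dhl10} For any state of $(U,V,X)$, a rate pair is achievable with entanglement assistance if
\begin{align*}
R_1 &\leq I(U;Y_1), \qquad R_2 \leq I(V;Y_2),\\
R_1+R_2 &\leq I(U;Y_1)+I(V;Y_2)-I(U;V).
\end{align*}
\end{bound}

Dupuis, Hayden and Li also showed that the regularization of Bound \ref{bd:dhl} is the entanglement-assisted capacity region.\footnote{Theorems 2 and 3 of \cite{dhl10} count qubits. The rates for classical messages are twice as large.}

The binary skew-symmetric broadcast channel (BSSC) is given by
\[
q_1(0|0)=q_1(1|0)=\tfrac12,\quad q_1(1|1)=1,\qquad q_2(0|0)=1,\quad q_2(0|1)=q_2(1|1)=\tfrac12 .
\]
For this channel and classical $U,V$, Nair and Wang \cite{naw08} conjectured that
\begin{equation}
\label{eq:main}
I(U;Y_1)+I(V;Y_2)-I(U;V)\leq\max\{I(X;Y_1),I(X;Y_2)\}.
\end{equation}
The case of independent $U,V$ goes back to Hajek and Pursley \cite{hap79}. Jog and Nair \cite{jon09} proved the conjecture, which fixed the sum-rate of Bound \ref{bd:marton} for the BSSC at $0.3616..$ bits. Geng, Jog, Nair and Wang \cite{gjnw13} then proved \eqref{eq:main} for classical $U,V$ and every binary input channel.

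We ask whether \eqref{eq:main} survives when $U$ and $V$ are quantum. To our knowledge this has not been studied, and there are reasons for doubt. Classical entropy inequalities can fail for quantum states \cite{fan26}, and entanglement can increase the capacity of a classical channel whose state is causally known to the sender \cite{yaj26}. The proofs in \cite{jon09,gjnw13} also do not carry over. They use the perturbation method of \cite{goa09}, which reweights the values of an auxiliary until only two remain, and a quantum system has no such values. Measuring the systems first does not settle the matter, since it can decrease $I(U;Y_1)$ and $I(V;Y_2)$.

\begin{theorem}
\label{th:bssc}
For the BSSC, \eqref{eq:main} holds for every state of $(U,V,X)$.
\end{theorem}

\begin{theorem}
\label{th:general}
For a binary input broadcast channel and a state of $(U,V,X)$, inequality \eqref{eq:main} holds in each of the following cases.
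\begin{enumerate}
\item At least one of $U,V$ is classical.
\item The systems $U,V$ are uncorrelated, that is, $I(U;V)=0$.
\item Both $q_1$ and $q_2$ are Z-channels, with arbitrary crossover probabilities.
\end{enumerate}
\end{theorem}

Here a Z-channel is a channel with binary input and output in which one of the two inputs always produces the same output. We do not settle the case of two correlated quantum auxiliaries on an arbitrary binary input channel.

Theorem \ref{th:bssc} is contained in Case 3 of Theorem \ref{th:general}. We prove it separately because the direct proof is short and does not use the classical inequality, whereas the proof of Theorem \ref{th:general} relies on \cite{gjnw13}. The arguments have the following steps.
\begin{enumerate}
\item For the BSSC, we bound the left side of \eqref{eq:main} in terms of three unit vectors in a space of matrices.
\item These vectors satisfy an orthogonality relation, and Bessel's inequality then gives Theorem \ref{th:bssc}.
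\item For other channels, we use Frenkel's formula \cite{fre23} to attach to each auxiliary a classical variable that carries the same information about every noisy version of $X$.
\item We bound $I(U;V)$ from below in terms of these two variables. Convex duality then reduces Theorem \ref{th:general} to the classical inequality.
\end{enumerate}

\section{Main}
\label{sec:main}

Logarithms are natural, $h$ is the binary entropy function, and $\id$ is the identity matrix. Put $p_x=\tr\rho_x$ and $\rho=\rho_0+\rho_1$, and let superscripts denote marginals. Let $F$ be the left side of \eqref{eq:main}. If $X$ is constant then $F\leq0$, so we assume $p_0,p_1>0$. The states of $U$ given $Y_1=y$ and of $V$ given $Y_2=y$ are
\[
\alpha_y=\frac{\sum_x q_1(y|x)\rho_x^U}{\p(Y_1=y)},\qquad
\beta_y=\frac{\sum_x q_2(y|x)\rho_x^V}{\p(Y_2=y)} .
\]

\subsection{Proof of Theorem \ref{th:bssc}}

We use three standard matrix inequalities; see \cite{car10}. Combining them to prove entropy inequalities is a well-known method, treated systematically in \cite{bsw23}.

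\begin{fact}
\label{fa:matrix}
Let $K,L$ be Hermitian matrices and let $\sigma$ be a state with entropy $H(\sigma)$.
\begin{itemize}
\item If $0<K\leq L$ then $\log K\leq\log L$.
\item $H(\sigma)+\tr\sigma K\leq\log\tr e^K$ (Gibbs).
\item $\tr e^{K+L}\leq\tr e^Ke^L$ (Golden--Thompson).
\end{itemize}
\end{fact}

By continuity we may assume that $\rho_0,\rho_1$ are positive definite. Regard the Hermitian matrices on $\mathcal H_U\otimes\mathcal H_V$ as a Euclidean space, with $\langle K,L\rangle=\tr KL$. Define the unit vectors
\[
\Omega=\sqrt{\alpha_1}\otimes\sqrt{\beta_0},\qquad
A_0=\sqrt{\alpha_0}\otimes\sqrt{\beta_0},\qquad
A_1=\sqrt{\alpha_1}\otimes\sqrt{\beta_1},
\]
and for $c_0,c_1\geq0$ let
\[
\Phi(c_0,c_1)=\tfrac12\langle\Omega,c_0A_0+c_1A_1\rangle+\tfrac12\|c_0A_0-c_1A_1\| .
\]

\begin{claim}
\label{cl:phi}
For all $c_0,c_1>0$,
\begin{equation}
\label{eq:phi}
F\leq\log\Phi(c_0,c_1)-p_0\log c_0-p_1\log c_1 .
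\end{equation}
\end{claim}

\begin{proof}
We have $F=H(U,V)-H(U|Y_1)-H(V|Y_2)$. Inserting the transition probabilities of the BSSC, and omitting tensor factors $\id$, we get
\begin{align*}
F&=H(\rho)+\tr\rho_0\big(\tfrac12\log\alpha_0+\tfrac12\log\alpha_1+\log\beta_0\big)
+\tr\rho_1\big(\log\alpha_1+\tfrac12\log\beta_0+\tfrac12\log\beta_1\big)\\
&=H(\rho)+\tr\rho\log\Omega+\tr\rho_0\log A_0+\tr\rho_1\log A_1 .
\end{align*}
Let $G=\frac12(c_0A_0+c_1A_1+|c_0A_0-c_1A_1|)$. Then $G\geq c_xA_x$ for both values of $x$. The three parts of Fact \ref{fa:matrix}, applied in order, give
\[
F+\sum_xp_x\log c_x\leq H(\rho)+\tr\rho(\log\Omega+\log G)\leq\log\tr e^{\log\Omega+\log G}\leq\log\langle\Omega,G\rangle .
\]
Finally $\langle\Omega,G\rangle\leq\Phi(c_0,c_1)$ by the Cauchy--Schwarz inequality.
\end{proof}

The vector $A_0$ differs from $\Omega$ only on $U$, and $A_1$ differs from $\Omega$ only on $V$. This has the following consequence.

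\begin{observation}
\label{ob:orth}
Let $a_x=\langle\Omega,A_x\rangle$ and $B_x=A_x-a_x\Omega$. Then $\Omega,B_0,B_1$ are pairwise orthogonal. Indeed $a_0=\tr\sqrt{\alpha_0}\sqrt{\alpha_1}$ and $a_1=\tr\sqrt{\beta_0}\sqrt{\beta_1}$, so $\langle A_0,A_1\rangle=a_0a_1$.
\end{observation}

If $A_0=A_1$ then $\Phi(1,1)\leq1$, so $F\leq0$ and we are done. Assume from now on that $A_0\neq A_1$.

\begin{claim}
\label{cl:bessel}
There are $m\in[0,1]$ and positive numbers $r_0\geq m$ and $r_1\geq1-m$ such that
\[
r_0^2+r_1^2\leq1-m(1-m)\qquad\text{and}\qquad F\leq h(p_0)+p_0\log r_0+p_1\log r_1 .
\]
\end{claim}

\begin{proof}
Since $A_0,A_1$ are distinct unit vectors, $c_0A_0-c_1A_1$ vanishes on the closed quadrant only at the origin. So $\Phi$ is smooth and positive on the rest of the quadrant. The right side of \eqref{eq:phi} is unchanged when $(c_0,c_1)$ is rescaled, and tends to infinity at both ends of the segment $c_0+c_1=1$. It therefore has a minimizer with $c_0,c_1>0$. There the partial derivatives $d_x=\partial\Phi/\partial c_x$ satisfy $c_xd_x=p_x\Phi$. Hence $d_x>0$, and \eqref{eq:phi} reads
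\[
F\leq h(p_0)+p_0\log d_0+p_1\log d_1 .
\]
Let $N$ be the unit vector along $c_0A_0-c_1A_1$ and let $M=(\Omega+N)/2$. Differentiating $\Phi$ gives
\[
d_0=\langle M,A_0\rangle,\qquad d_1=\langle\Omega-M,A_1\rangle .
\]
Put $m=\langle M,\Omega\rangle=(1+\langle N,\Omega\rangle)/2$. Then $m\in[0,1]$ and $\|M\|^2=m$. Let $z_x$ be the length of the projection of $M$ onto the span of $B_x$. By Observation \ref{ob:orth} and Bessel's inequality,
\[
m^2+z_0^2+z_1^2\leq m .
\]
Since $a_x^2+\|B_x\|^2=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
d_0&\leq ma_0+z_0\|B_0\|\leq\sqrt{m^2+z_0^2}=:r_0,\\
d_1&\leq(1-m)a_1+z_1\|B_1\|\leq\sqrt{(1-m)^2+z_1^2}=:r_1 .
\end{align*}
Finally $r_0^2+r_1^2\leq m+(1-m)^2=1-m(1-m)$.
\end{proof}

Suppose that $m\leq\frac12$. Then $r_1\geq1-m\geq\frac12$, so $r_1-r_1^2\leq m(1-m)$. Adding this to the first inequality of Claim \ref{cl:bessel} gives $r_0^2+r_1\leq1$. Under this constraint, $\frac{p_0}2\log r_0^2+p_1\log r_1$ is largest at $r_0^2=p_0/(2-p_0)$ and $r_1=2p_1/(2-p_0)$. Therefore
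\[
F\leq h(p_0)+\frac{p_0}2\log\frac{p_0}{2-p_0}+p_1\log\frac{2p_1}{2-p_0}=h\Big(\frac{p_0}2\Big)-p_0\log2=I(X;Y_1).
\]
If $m\geq\frac12$, the same steps give $r_0+r_1^2\leq1$ and $F\leq h(p_1/2)-p_1\log2=I(X;Y_2)$. This proves Theorem \ref{th:bssc}.

\begin{remark}
For diagonal matrices, this is a proof of the inequality of \cite{jon09} that needs no cardinality bounds and no enumeration of Boolean functions.
\end{remark}

\subsection{Tools for Theorem \ref{th:general}}

Restrict $\mathcal H_U$ and $\mathcal H_V$ to the supports of $\rho^U$ and $\rho^V$. A \emph{test} is a matrix $P$ with $0\leq P\leq\id$. The positive part $K_+$ of a Hermitian matrix satisfies $\tr K_+=\max_P\tr KP$, where $P$ ranges over tests.

\begin{fact}
\label{fa:frenkel}
\cite{fre23,hit24} For states $\sigma$ and $\tau$ with $\tau>0$, the relative entropy is
\[
D(\sigma\|\tau)=\int_{-\infty}^{\infty}\big[\tr(\sigma-e^r\tau)_+-(1-e^r)_+\big]\,dr .
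\]
\end{fact}

The same formula holds for probability measures, by integrating in $r$ first. Now let $(P_r)$ be a measurable family of tests, equal to $\id$ for all sufficiently negative $r$ and to $0$ for all large $r$. Fact \ref{fa:frenkel} gives
\begin{equation}
\label{eq:tests}
D(\sigma\|\tau)\geq\int\big(\tr\sigma P_r-1_{r<0}\big)\,dr-\int e^r\tr\tau P_r\,dr+1 .
\end{equation}
The tests need not commute with one another.

We next attach a classical variable to $V$. Up to a change of variable, its law is the Riemann--Stieltjes distribution of Liu, Hirche and Cheng \cite{lhc25}; we prove the properties that we need. The function $\psi(s)=\tr(\rho_1^V-s\rho^V)_+$ is convex, equals $p_1-s$ for $s\leq0$, and vanishes for $s\geq1$. Hence there is a probability measure $\nu$ on $[0,1]$, with mean $p_1$, such that
\[
\psi(s)=\int(s'-s)_+\,d\nu(s').
\]
Set $d\nu_1=s\,d\nu$ and $d\nu_0=(1-s)\,d\nu$. We say that the matrix $b_0\rho_0^V+b_1\rho_1^V$ \emph{corresponds} to the measure $b_0\nu_0+b_1\nu_1$. Let $\Pi_s$ be the projection onto the support of $(\rho_1^V-s\rho^V)_+$. For a Lipschitz function $\phi$ on $[0,1]$, define
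\[
\Lambda[\phi]=\phi(0)\,\id+\int_0^1\phi'(s)\,\Pi_s\,ds .
\]
This is linear in $\phi$.

\begin{claim}
\label{cl:layer}
The following statements hold.
\begin{enumerate}
\item[(a)] Let $\sigma,\tau$ be states that are nonnegative combinations of $\rho_0^V,\rho_1^V$, with both coefficients of $\tau$ positive. Then $D(\sigma\|\tau)$ equals the relative entropy of the corresponding measures.
\item[(b)] We have $\tr\rho_x^V\Lambda[\phi]=\int\phi\,d\nu_x$. If $\phi$ is monotone and nonnegative, then $\Lambda[\phi]\geq0$.
\item[(c)] If $\phi$ is monotone, there are tests $P_r[\phi]$, equal to $\id$ for $r<\min\phi$ and to $0$ for $r>\max\phi$, such that
\[
\tr\rho_x^VP_r[\phi]=\nu_x\{\phi>r\}\ \text{ for almost every }r,\qquad
\int\big(P_r[\phi]-1_{r<0}\,\id\big)\,dr=\Lambda[\phi].
\]
\end{enumerate}
\end{claim}

\begin{proof}
For all real $b_0,b_1$ we have
\[
\tr(b_0\rho_0^V+b_1\rho_1^V)_+=\int\big(b_0(1-s)+b_1s\big)_+\,d\nu(s).
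\]
For $b_1>b_0$ this is the definition of $\nu$, after scaling. For $b_1<b_0$ it then follows from $\tr K_+=\tr K+\tr(-K)_+$, and for $b_1=b_0$ it is clear. Fact \ref{fa:frenkel} now gives (a).

The affine function $s'\mapsto\tr(\rho_1^V-s'\rho^V)\Pi_s$ lies below $\psi$ and touches it at $s$. If $s$ is not an atom of $\nu$, then $\psi$ is differentiable at $s$, and this function is its tangent. Comparing slopes and intercepts gives
\begin{equation}
\label{eq:tail}
\tr\rho_x^V\Pi_s=\nu_x((s,1]),\qquad x=0,1 .
\end{equation}
Integrating against $\phi'$ gives the first part of (b). For monotone $\phi$, the matrix $\Lambda[\phi]$ lies between $\phi(0)\id$ and $\phi(1)\id$, which gives the second part.

For (c), first let $\phi$ be nondecreasing. For $\phi(0)\leq r\leq\phi(1)$ put $s(r)=\max\{s:\phi(s)\leq r\}$ and $P_r[\phi]=\Pi_{s(r)}$. The map $r\mapsto s(r)$ is injective, so \eqref{eq:tail} applies for all but countably many $r$. This map also carries $dr$ to $\phi'(s)\,ds$, which gives the integral identity. For nonincreasing $\phi$ take $P_r[\phi]=\id-P_{-r}[-\phi]$.
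\end{proof}

Let $\mu,\mu_0,\mu_1$ be the measures obtained in the same way from $U$. For $t\in[0,1]$ put
\[
\ell_{k,y}(t)=\frac{(1-t)q_k(y|0)+t\,q_k(y|1)}{\p(Y_k=y)},
\]
\[
f_x=\sum_yq_1(y|x)\log\ell_{1,y},\qquad g_x=\sum_yq_2(y|x)\log\ell_{2,y},
\]
where terms with zero weight are omitted. The states $\alpha_y$ and $\beta_y$ correspond to $\ell_{1,y}\mu$ and $\ell_{2,y}\nu$. Since $I(V;Y_2)=\sum_y\p(Y_2=y)D(\beta_y\|\rho^V)$, and likewise for $U$, Claim \ref{cl:layer}(a) gives
\begin{equation}
\label{eq:info}
I(U;Y_1)=\sum_x\int f_x\,d\mu_x,\qquad I(V;Y_2)=\sum_x\int g_x\,d\nu_x .
\end{equation}

\begin{observation}
\label{ob:mono}
The functions $f_1-f_0$ and $g_1-g_0$ are nondecreasing. For example,
\[
(g_1-g_0)'(s)=\sum_y\frac{(q_2(y|1)-q_2(y|0))^2}{(1-s)q_2(y|0)+s\,q_2(y|1)} .
\]
\end{observation}

\begin{observation}
\label{ob:dv}
Let $Q$ be any law of $(S,X)$ with $S\in[0,1]$ and $X\sim(p_0,p_1)$. The function $\ell_{2,y}(s)$ is a probability density with respect to $\nu\times\p_{Y_2}$, so
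\[
\e_Q\,g_X(S)\leq D(Q_{SY_2}\|\nu\times\p_{Y_2})=I_Q(S;Y_2)+D(Q_S\|\nu).
\]
The same holds with $f,\mu,Y_1$ in place of $g,\nu,Y_2$.
\end{observation}

The last tool is a standard form of convex duality.

\begin{claim}
\label{cl:dual}
Let $\omega$ be a probability measure, and let $\pi$ be a strictly positive distribution on a finite set of labels $j$. Let $k_j$ be measurable functions with values in $[-\infty,\infty)$, each bounded above and finite on a set of positive $\omega$-measure. Define
\[
\Gamma(\pi)=\sup_Q\big\{\e_Q\,k_J(\xi)-D(Q_\xi\|\omega)\big\},
\]
where $Q$ ranges over the laws of $(\xi,J)$ with $J\sim\pi$. Then there are real numbers $\lambda_j$ with
\[
\int e^{\max_j(k_j+\lambda_j)}\,d\omega=1\qquad\text{and}\qquad-\sum_j\pi_j\lambda_j\leq\Gamma(\pi).
\]
\end{claim}

\begin{proof}
The same formula defines $\Gamma$ on the whole simplex. It is concave, bounded above and finite at the vertices, hence finite everywhere. So it has a supergradient $-\lambda$ at the interior point $\pi$. That is, $\Gamma(\pi')+\lambda\cdot\pi'\leq\Gamma(\pi)+\lambda\cdot\pi$ for every distribution $\pi'$. Add a common constant to the $\lambda_j$ to make the integral equal to $1$. Let $\xi$ have density $e^{\max_j(k_j+\lambda_j)}$ with respect to $\omega$, let $J$ be a maximizing label, and let $\pi'$ be the law of $J$. This choice of $Q$ shows that $\Gamma(\pi')+\lambda\cdot\pi'\geq0$.
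\end{proof}

\subsection{Case 1: one auxiliary is classical}

By symmetry let $U$ be classical, with a finite alphabet. We prove that $V$ can be replaced by a classical variable without changing the law of $(U,X)$.

\begin{claim}
\label{cl:one}
Let $X$ be binary, let $U$ be classical and let $V$ be quantum. Then
\[
I(V;Y_2)-I(U;V)\leq\sup_{V'}\big\{I(V';Y_2)-I(U;V')\big\},
\]
where $V'$ ranges over finite classical variables with $(U,V')\to X\to Y_2$ and the given law $p(u,x)$.
\end{claim}

\begin{proof}
Both sides are continuous in $q_2$, because $I(V';Y_2)$ is continuous in $q_2$ uniformly over $V'$. So assume that all $q_2(y|x)$ are positive.

Apply Claim \ref{cl:dual} with $\omega=\p_U\times\nu$. The labels are the pairs $(u,x)$ with $p(u,x)>0$, and $\pi=p$. Let $k_{u,x}(u',s)$ equal $g_x(s)$ if $u'=u$, and $-\infty$ otherwise. Put $G_u=\max_x(g_x+\lambda_{u,x})$, where $x$ ranges over the values with $p(u,x)>0$. Then
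\begin{equation}
\label{eq:norm1}
\sum_up(u)\int e^{G_u}\,d\nu=1,\qquad
-\sum_{u,x}p(u,x)\lambda_{u,x}\leq\sup_{V'}\big\{I(V';Y_2)-I(U;V')\big\}.
\end{equation}
To obtain the second statement, use Observation \ref{ob:dv} and the identity $D(Q_{US}\|\p_U\times\nu)=I_Q(U;S)+D(Q_S\|\nu)$. They bound $\Gamma(\pi)$ by the supremum of $I_Q(S;Y_2)-I_Q(U;S)$. Now take $V'$ to be a fine quantization of $S$. This approximates the first term and does not increase $I_Q(U;S)$.

Choose an output $y^*$ that minimizes $q_2(y|1)/q_2(y|0)$, and write $\ell=\ell_{2,y^*}$ and $\beta=\beta_{y^*}$. Every ratio $\ell_{2,y}/\ell$ is nondecreasing. Hence $g_0-\log\ell$, $g_1-\log\ell$ and $G_u-\log\ell$ are nondecreasing Lipschitz functions. Let $\sigma_u$ be the state of $V$ given $U=u$. Inequality \eqref{eq:tests} with the tests $P_r[G_u-\log\ell]$ gives
\[
D(\sigma_u\|\beta)\geq\tr\sigma_u\Lambda[G_u-\log\ell]-\int e^{G_u}\,d\nu+1 .
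\]
Average over $u$. The left side becomes $I(U;V)+D(\rho^V\|\beta)$. By Claim \ref{cl:layer},
\[
D(\rho^V\|\beta)=-\int\log\ell\,d\nu=-\tr\rho^V\Lambda[\log\ell].
\]
Together with \eqref{eq:norm1}, this yields
\[
I(U;V)\geq\sum_up(u)\tr\sigma_u\Lambda[G_u].
\]
Write $p(u)\sigma_u=\sum_x\rho_{u,x}$, where $\rho_{u,x}$ is $p(u,x)$ times the state of $V$ given $(u,x)$. The function $G_u-g_x-\lambda_{u,x}$ is nonnegative, and it is monotone by Observation \ref{ob:mono}. Thus $\Lambda[G_u]\geq\Lambda[g_x]+\lambda_{u,x}\id$. Since $\sum_u\rho_{u,x}=\rho_x^V$, Claim \ref{cl:layer}(b) and \eqref{eq:info} give
\[
I(U;V)\geq I(V;Y_2)+\sum_{u,x}p(u,x)\lambda_{u,x}.
\]
The claim now follows from \eqref{eq:norm1}.
\end{proof}

Add $I(U;Y_1)$ to both sides of Claim \ref{cl:one} and apply the classical inequality \cite{gjnw13} to $(U,V',X)$. This proves Case 1.

\subsection{Cases 2 and 3: both auxiliaries are quantum}

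Apply Claim \ref{cl:dual} with $\omega=\mu\times\nu$, labels $x\in\{0,1\}$, $\pi=(p_0,p_1)$ and $k_x(t,s)=f_x(t)+g_x(s)$. We have
\[
D(Q_{TS}\|\mu\times\nu)=I_Q(T;S)+D(Q_T\|\mu)+D(Q_S\|\nu).
\]
So Observation \ref{ob:dv} bounds $\Gamma(\pi)$ by the supremum of $I_Q(T;Y_1)+I_Q(S;Y_2)-I_Q(T;S)$. The classical inequality \cite{gjnw13} extends to real-valued $T,S$ by quantization, as above. Hence
\begin{equation}
\label{eq:lambda}
-p_0\lambda_0-p_1\lambda_1\leq\max\{I(X;Y_1),I(X;Y_2)\},
\end{equation}
and it suffices to prove that
\begin{equation}
\label{eq:goal}
F+p_0\lambda_0+p_1\lambda_1\leq0 .
\end{equation}

Put $\theta=f_0-f_1+\lambda_0$ and $\eta=g_1-g_0+\lambda_1$. Both functions are monotone. The normalization in Claim \ref{cl:dual} says that
\begin{equation}
\label{eq:norm2}
\iint e^{f_1(t)+g_0(s)+\max\{\theta(t),\eta(s)\}}\,d\mu(t)\,d\nu(s)=1 .
\end{equation}
Wherever we use them below, $f_1$ and $g_0$ will be bounded. Then \eqref{eq:info} gives
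\begin{equation}
\label{eq:split}
F+p_0\lambda_0+p_1\lambda_1=\int\theta\,d\mu_0+\int\eta\,d\nu_1+\int f_1\,d\mu+\int g_0\,d\nu-I(U;V).
\end{equation}

The event $\max\{\theta(t),\eta(s)\}>r$ is the union of an event about $t$ and an event about $s$. This lets us represent it by a test. Suppose that $\theta$ and $\eta$ are Lipschitz. Take the tests of Claim \ref{cl:layer}(c) on $U$ and on $V$, and set
\[
P_r=\id-\big(\id-P_r^U[\theta]\big)\otimes\big(\id-P_r^V[\eta]\big).
\]
This test dominates both $P_r^U[\theta]\otimes\id$ and $\id\otimes P_r^V[\eta]$. Using the first bound on $\rho_0$ and the second on $\rho_1$, we get
\begin{equation}
\label{eq:union}
\int\big(\tr\rho P_r-1_{r<0}\big)\,dr\geq\int\theta\,d\mu_0+\int\eta\,d\nu_1 .
\end{equation}
Moreover, if states $\tau^U$ and $\tau^V$ correspond to measures $\mu'$ and $\nu'$, then for almost every $r$,
\begin{equation}
\label{eq:product}
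\tr(\tau^U\otimes\tau^V)P_r=(\mu'\times\nu')\big\{\max\{\theta,\eta\}>r\big\}.
\end{equation}
Note that \eqref{eq:union} and \eqref{eq:product} hold for any two monotone Lipschitz functions $\theta,\eta$.

\subsubsection{Case 2: $I(U;V)=0$}

By continuity assume that all transition probabilities are positive, so that all $f_x,g_x$ are Lipschitz. Here $\rho=\rho^U\otimes\rho^V$. By \eqref{eq:product}, the left side of \eqref{eq:union} equals $\iint\max\{\theta,\eta\}\,d\mu\,d\nu$. Thus \eqref{eq:split} is at most
\[
\iint\big(f_1(t)+g_0(s)+\max\{\theta(t),\eta(s)\}\big)\,d\mu(t)\,d\nu(s).
\]
This is nonpositive by \eqref{eq:norm2} and Jensen's inequality, which proves \eqref{eq:goal}.

\subsubsection{Case 3: two Z-channels}

By continuity assume that both crossover probabilities lie in $(0,1)$. If the same input is noiseless in both channels, then one channel is a degraded version of the other. Say $q_2$ is degraded from $q_1$. Then
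\[
F\leq I(U;Y_1)+I(V;Y_1)-I(U;V)=I(U,V;Y_1)-I(U;V|Y_1)\leq I(X;Y_1).
\]

Otherwise we may relabel so that $q_1(1|1)=q_2(0|0)=1$. Then $f_1=\log\ell_{1,1}$ and $g_0=\log\ell_{2,0}$ are bounded, and the states $\alpha_1,\beta_0$ correspond to the measures $e^{f_1}\mu$ and $e^{g_0}\nu$. This correspondence is where we need Z-channels. By Claim \ref{cl:layer}(a),
\begin{align*}
D(\rho\|\alpha_1\otimes\beta_0)&=I(U;V)+D(\rho^U\|\alpha_1)+D(\rho^V\|\beta_0)\\
&=I(U;V)-\int f_1\,d\mu-\int g_0\,d\nu .
\end{align*}
Each of $\theta,\eta$ is smooth except at one endpoint, where it tends to $-\infty$. So the truncations $\theta_n=\max\{\theta,-n\}$ and $\eta_n=\max\{\eta,-n\}$ are monotone and Lipschitz. Build $P_r$ from them. Then \eqref{eq:tests}, \eqref{eq:union} and \eqref{eq:product} give
\[
D(\rho\|\alpha_1\otimes\beta_0)\geq\int\theta\,d\mu_0+\int\eta\,d\nu_1-\iint e^{f_1+g_0+\max\{\theta_n,\eta_n\}}\,d\mu\,d\nu+1,
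\]
where we also used $\theta_n\geq\theta$ and $\eta_n\geq\eta$. By \eqref{eq:norm2} and dominated convergence, the double integral tends to $1$ as $n\to\infty$. Substituting into \eqref{eq:split} gives \eqref{eq:goal}. With \eqref{eq:lambda}, this completes the proof of Theorem \ref{th:general}.

\section{Rate evaluations with quantum auxiliaries}

We apply the results to three expressions:
\begin{itemize}
\item the entanglement-assisted region of Bound \ref{bd:dhl};
\item the sum-rate of Bound \ref{bd:marton} with quantum $U,V$;
\item the entanglement-assisted capacity of a class of channels with state.
\end{itemize}
Numerical rates are in bits.

\subsection{The entanglement-assisted region for BSSC}

Each component of the BSSC has capacity $\log_2\frac54=0.3219..$, attained when its noisy input has probability $\frac25$.

\begin{corollary}
For the BSSC, the convex hull of the nonnegative rate pairs in Bound \ref{bd:dhl} is the triangle $R_1+R_2\leq\log_2\frac54$. In particular, the regularization in the capacity theorem of \cite{dhl10} cannot be dropped, even for a classical channel with binary input and binary outputs.
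\end{corollary}

\begin{proof}
Theorem \ref{th:bssc} bounds the sum-rate by $\log_2\frac54$. The two corners are attained by taking one auxiliary equal to $X$ and the other constant. On the other hand, the sum-rate $0.3616..$ is achievable without any entanglement \cite{naw08,jon09}.
\end{proof}

For classical auxiliaries it is known that $W$ cannot be removed from Bound \ref{bd:marton}; see also \cite{gea10}. The corollary shows that quantum auxiliaries of any finite dimension cannot take its place.

\subsection{The sum-rate with a common auxiliary}

Let $W$ be classical, and let $(U,V,X)$ have an arbitrary state for each value of $W$. Consider
\[
SR=\min_kI(W;Y_k)+I(U;Y_1|W)+I(V;Y_2|W)-I(U;V|W).
\]

\begin{corollary}
For a pair of Z-channels, the supremum of $SR$ over quantum $U,V$ equals its supremum over classical $U,V$. For the BSSC it is $0.3616..$. The two suprema also agree for every binary input channel if one of $U,V$ is required to be classical.
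\end{corollary}

\begin{proof}
Applying Theorem \ref{th:general} for each value of $W$ gives
\[
SR\leq\min_kI(W;Y_k)+\sum_w\p(W=w)\max_kI(X;Y_k|W=w).
\]
The right side is attained classically: for each $w$, set the auxiliary of the better receiver equal to $X$ and make the other constant. The value for the BSSC is computed in \cite{naw08,jon09}.
\end{proof}

\subsection{Channels with state}

Consider a classical channel with input $A$, output $Y$, and an i.i.d.\ state $U$ known noncausally to the sender. Its capacity is the supremum of $I(V;Y)-I(U;V)$ over classical $V$ and inputs $A$ \cite{gep80}. Its entanglement-assisted capacity is at most the same supremum over quantum $V$ \cite{dup09}.

\begin{corollary}
Suppose that the alphabets are finite, that there is no cost constraint, and that $Y$ depends on $(U,A)$ only through a bit $X$ that is a function of $(U,A)$. Then entanglement does not increase the capacity.
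\end{corollary}

\begin{proof}
Apply Claim \ref{cl:one} with $Y_2=Y$. The classical variable $V'$ comes with the same law $p(u,x)$ as the quantum one. So for each pair $(u,x)$ that occurs, some input produces $x$ in state $u$, and we take $A$ to be that input.
\end{proof}

An example is a binary memory with stuck cells known to the writer, read through an arbitrary memoryless channel.

\begin{remark}
Claim \ref{cl:one} fails for ternary $X$. Let $U$ be uniform on $\mathbb Z_3$, and let $e_0,e_1,e_2$ be unit Bloch vectors at mutual angles of $120^\circ$. Given $U=u$, choose a fair sign, put $X=u\pm1$, and let the qubit $V$ have Bloch vector $\pm e_u$. Then $I(U;V)=0$. Given $X$, the Bloch vector of $V$ has length $\sqrt3/2$. Let $Y$ equal $X$ with probability $\epsilon$, and be uniform and independent otherwise. Then $I(V;Y)=\frac38\epsilon^2+O(\epsilon^3)$ nats.

For classical $V'$ we have, uniformly in $V'$,
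\[
I(V';Y)=\frac{\epsilon^2}2\,\e\Big[3\sum_xp(x|V')^2-1\Big]+O(\epsilon^3).
\]
If $I(V';Y)-I(U;V')$ is positive, then $I(U;V')=O(\epsilon^2)$. By Pinsker's inequality, $p(u|V')$ is then within $O(\epsilon)$ of uniform on average. Since $X\neq U$, the amount by which $\max_xp(x|V')$ exceeds $\frac23$ is $O(\epsilon)$ on average. Hence $\e\sum_xp(x|V')^2\leq\frac59+O(\epsilon)$. The classical supremum is therefore at most $\frac13\epsilon^2+O(\epsilon^3)$, which is less than $I(V;Y)$ for small $\epsilon$.
\end{remark}

\section*{Conclusion}

The BSSC inequality holds for quantum auxiliaries, entangled or not, and this determines the single-letter entanglement-assisted Marton region of the channel. The inequality also holds for all pairs of Z-channels, and for all binary input channels when one auxiliary is classical or the two are uncorrelated. Whether it holds for every binary input channel and every state remains open. Our evaluations for the BSSC concern single-letter bounds, so they also leave open whether entanglement increases its sum capacity.

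\end{document}
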